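\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Spacing Test for Fused Lasso on Count Data:\\ A Rational--Irrational Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the spacing test for the one-dimensional fused lasso, which is exact for Gaussian data, becomes exact in large samples for other data.
For independent observations from any law with finite variance, we find the joint limit of the first $k$ knots, signed entries and $p$-values.
The limit depends on the law through one number $\rho$, the limiting probability that the centered random walk attains its minimum more than once.
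The test is asymptotically exact if and only if $\rho=0$. For integer-valued data, this says that the mean is irrational.
At a rational mean, the first $p$-value is conservative, the second is selectively anti-conservative, and a long-run fraction $3\rho^2/(2\pi^2+6\rho)$ of the later ones are exactly zero. This is about one in thirty for fair coin tosses.
Deleting the entries that fall close to an earlier entry restores asymptotic exactness for every law, also under local signals.
\end{abstract}

\section{Introduction}\label{sec:intro}

The solution path of the one-dimensional fused lasso \citep{Fused} introduces changepoints at values $\lambda_1\ge\lambda_2\ge\cdots$ of the tuning parameter, called knots.
\citet{TS} showed that, for Gaussian data, three knots suffice to test the $k$th changepoint: given the selection, $\lambda_k$ is a normal variable truncated to $[\lambda_{k+1},\lambda_{k-1}]$.
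The resulting spacing $p$-value $T_k$ is exactly uniform under the null hypothesis.
Changepoints are often sought in counts or binary sequences, so it is natural to ask whether $T_k$ is approximately uniform for such data when the sample size $n$ is large.

One would expect so, since the fit is a continuous function of the partial sums, and these are approximately Brownian.
The knots, however, are not continuous functions of the partial sums on this scale.
A fitted segment of two observations is invisible in the Brownian limit. It still adds a knot, and that knot serves as a truncation limit for the neighboring tests.

In this paper, we determine exactly when such short segments occur.
Near the top of the path, all fitted levels are within $O(n^{-1/2})$ of the population mean $m$.
We show that a short segment must have average exactly $m$. For integer data this is possible only if $m$ is rational.
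In that case a changepoint can be followed by a second one a few positions away, which we call its \emph{echo}.
The echo enters when an adjacent fitted level crosses $m$.
Echoes are the only trace that the law of the data leaves in the limit (Theorem~\ref{thm:limit}).

It follows that the spacing test is asymptotically exact either at every step or at none (Theorem~\ref{thm:main}).
For Bernoulli($p$) data, it is asymptotically exact if and only if $p$ is irrational.
Two echoes can also enter together, so the assumption of no simultaneous entries in \citet{TS} fails with a probability that does not vanish as $n$ grows.
One of the two $p$-values is then zero, and we compute how often this happens (Theorem~\ref{thm:zero}).
Finally, we give a nonrandomized correction that needs no knowledge of the law (Theorem~\ref{thm:prune}).

\subsection{Related work}

The spacing test is due to \citet{TibshiraniPSI}, and \citet{Hyun} developed selective inference along the fused lasso path.
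\citet{AzaisDeCastro} obtained the joint law of the knots of least angle regression under an irrepresentability condition.
These results assume Gaussian errors.

\citet{TRTW} proved that truncated Gaussian pivots are asymptotically uniform for non-Gaussian errors when the number of variables is fixed, and gave a counterexample to uniform validity when it grows.
\citet{TianTaylor} allow it to grow under a bound on the influence of each observation. Their result for $T_1$ assumes that the correlations between columns stay away from one.
The fused lasso has $n-1$ columns, and the correlations between adjacent ones tend to one.
\citet{GGC} found the limit law of a fitted value of the fused lasso for $\lambda$ of order $\sqrt n$. That limit depends on the errors only through their variance, which we show is false for the knots.

Our proofs use the taut string \citep{MvdG,DaviesKovac} and the convex minorant of Brownian motion \citep{Groeneboom,PitmanRoss}.
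The cutting argument in Appendix~\ref{app:ties} is a version of the classical rearrangements for convex minorants of random walks; see \citet{AbramsonPitman}, who also treat ties.
The constant in Theorem~\ref{thm:zero} rests on the energy of the Brownian taut string \citep{LS,LP} and on the renewal structure of Brownian extrema \citep{NeveuPitman,Schertzer}.

Section~\ref{sec:prelim} collects the background. Section~\ref{sec:main} proves the results, and Section~\ref{sec:examples} gives numerical values and an example. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\phi$ for the standard normal density and $\bar\Phi$ for its upper tail.
Unless stated otherwise, we work under the global null hypothesis
\begin{equation}\label{model}
y_1,\ldots,y_n\ \text{i.i.d.\ with law }F,\qquad \E y_i=m,\qquad \operatorname{Var}y_i=\sigma^2\in(0,\infty),
\end{equation}
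where $F$ does not depend on $n$.
Let $S_\ell=\sum_{i\le\ell}(y_i-m)$, and let $W_n$ be the linear interpolation on $[0,1]$ of $W_n(j/n)=S_j/(\sigma\sqrt n)$.
Throughout, $b_n$ is any sequence with $b_n\to\infty$ and $b_n/n\to0$.

\subsection{Fused lasso and the spacing test}

The fused lasso estimate is
\[
\hat\mu(\lambda)=\argmin_{\mu\in\mathbb R^n}\ \frac12\|y-\mu\|_2^2+\lambda\sum_{j=1}^{n-1}|\mu_{j+1}-\mu_j|.
\]
An index $j$ is a changepoint with sign $s\in\{-1,1\}$ if $s(\hat\mu_{j+1}-\hat\mu_j)>0$.
It then remains one, with the same sign, for all smaller $\lambda$ (see Lemma~\ref{lem:string}). Its \emph{knot} is the supremum of the values of $\lambda$ at which it is a changepoint.
We list the \emph{entries} $(\lambda_k,j_k,s_k)$ in decreasing order of their knots, taking equal knots from left to right, and set $\lambda_0=\infty$.

Let $t<j_k<u$ be the neighbors of $j_k$ in $\{0,n,j_1,\ldots,j_{k-1}\}$. Let $\gamma_t,\gamma_u$ be their signs, with $\gamma_0=\gamma_n=0$.
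Write $\bar\mu_L$ and $\bar\mu_R$ for the averages of $\mu=\E y$ on $(t,j_k]$ and $(j_k,u]$.
The weight and the target of the test are
\begin{equation}\label{omega}
\omega_k=\frac{(u-j_k)(1-s_k\gamma_t)+(j_k-t)(1-s_k\gamma_u)}{\sqrt{(u-t)(j_k-t)(u-j_k)}},\qquad
\Delta_k=s_k\sqrt{\frac{(j_k-t)(u-j_k)}{u-t}}\,(\bar\mu_R-\bar\mu_L).
\end{equation}
Define
\begin{equation}\label{pivot}
T_k(\Delta)=\frac{\int_{\lambda_k}^{\lambda_{k-1}}\phi\bigl((\omega_kx-\Delta)/\sigma\bigr)\,dx}
{\int_{\lambda_{k+1}}^{\lambda_{k-1}}\phi\bigl((\omega_kx-\Delta)/\sigma\bigr)\,dx},
\qquad T_k=T_k(0).
\end{equation}
Then $T_k$ is the spacing $p$-value. We set it to $1$ if \eqref{pivot} is undefined, an event whose probability will tend to zero.

\begin{prop}[\citealp{TS}]\label{prop:gauss}
Let $y\sim N(\mu,\sigma^2I_n)$ and $k\le n-2$. Then $T_k(\Delta_k)$ is uniform on $[0,1]$ and independent of $(j_1,s_1,\ldots,j_k,s_k,\lambda_{k+1})$.
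\end{prop}

Their Theorem~1 conditions on the signed entries and on the part of $y$ orthogonal to the contrast, and these determine $\lambda_{k+1}$.
Its assumption of no simultaneous entries fails only on finitely many hyperplanes, so it holds almost surely here.

We call the test \emph{asymptotically exact at step $k$} if $(j_1/n,s_1,\ldots,j_k/n,s_k,T_k)$ converges in law to a vector whose last coordinate is uniform and independent of the others.

\subsection{Taut string}

Let $w\in C[0,1]$ and $\lambda>0$.
Among absolutely continuous $h$ with $h(0)=w(0)$, $h(1)=w(1)$ and $\|h-w\|_\infty\le\lambda$, there is a unique minimizer of $\int_0^1h'(t)^2dt$. It is the \emph{taut string} $h_{w,\lambda}$ at level $\lambda$.
It is the only such function satisfying
\begin{equation}\label{taut}
h\text{ is locally convex on }\{h>w-\lambda\}\text{ and locally concave on }\{h<w+\lambda\}.
\end{equation}
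A point $x$ is a \emph{contact} of sign $s$ if $h(x)=w(x)+s\lambda$.
It is a \emph{vertex} if the two one-sided slopes of $h$ at $x$ differ, and a \emph{turning point} if their product is negative.
By \eqref{taut}, every vertex is a contact.
We give the points $0$ and $1$ the sign $0$. A linear piece $[t,u]$ whose ends have signs $\gamma_t,\gamma_u$ then has slope
\begin{equation}\label{slope}
\frac{w(u)-w(t)+\lambda(\gamma_u-\gamma_t)}{u-t}.
\end{equation}

Write $h_{n,\lambda}$ for the taut string of $W_n$. Its slope on $((i-1)/n,i/n)$ is $\sqrt n\,\{\hat\mu_i(\sigma\sqrt n\lambda)-m\}/\sigma$ \citep{MvdG,DaviesKovac}.
Its vertices are therefore the rescaled changepoints of the fused lasso, with the same signs.

\begin{lemma}\label{lem:string}
\begin{enumerate}
\item[(a)] $\|h_{w,\lambda}-h_{\tilde w,\tilde\lambda}\|_\infty\le\|w-\tilde w\|_\infty+|\lambda-\tilde\lambda|$.
\item[(b)] A contact remains a contact of the same sign as $\lambda$ decreases, and the interval between its one-sided slopes can only grow.
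\item[(c)] Let $x$ be a contact of sign $s$, let $sh$ be convex on an interval $I$ around $x$, and let $\theta$ lie between the one-sided slopes at $x$. Then $x$ minimizes $s\{w(t)-\theta t\}$ on $I$, and every minimizer of this function also minimizes $s\{h(t)-\theta t\}$ on $I$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:string} for the proof.

\subsection{Ties of a random walk}

For real $a$, let $q_\ell(a)=\Pr(S_i>ia\text{ for }0<i<\ell,\ S_\ell=\ell a)$.
We use two classical facts. The first holds for every random walk \citep[Chapters~XII and~XVIII]{Feller}:
\begin{equation}\label{spitzer}
\frac1{1-\sum_{\ell\ge1}q_\ell(a)x^\ell}=\exp\Bigl(\sum_{\ell\ge1}\frac{x^\ell}{\ell}\Pr(S_\ell=\ell a)\Bigr),\qquad 0\le x<1.
\end{equation}
The second is the Kolmogorov--Rogozin inequality \citep[Chapter~2]{Petrov}:
\begin{equation}\label{KR}
\sup_x\Pr(|S_\ell-x|\le\kappa\sigma)\le\frac{C(1+\kappa)}{\sqrt\ell},\qquad\kappa\ge0.
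\end{equation}
Here $C$ depends only on an upper bound, less than one, for $\sup_x\Pr(|y_1-x|\le\sigma/2)$.
Define
\begin{equation}\label{rho}
\rho=\sum_{\ell\ge1}q_\ell(0)=1-\exp\Bigl(-\sum_{\ell\ge1}\frac1\ell\Pr(y_1+\cdots+y_\ell=\ell m)\Bigr).
\end{equation}
By \eqref{KR}, $\rho<1$. Also, $\rho=0$ if and only if no sample average equals $m$ with positive probability.

\section{The spacing test without normality}\label{sec:main}

We first describe the fused lasso path of Brownian motion, and then show that the path of the data converges to it once echoes are added.

\subsection{The Brownian path}

Let $W$ be a standard Brownian motion on $[0,1]$ and write $h_\lambda=h_{W,\lambda}$.
A \emph{flat piece} is a maximal linear piece of slope zero.
A \emph{defect} is either a flat piece or a contact that is not a vertex.

\begin{lemma}\label{lem:generic}
Almost surely, every $h_\lambda$ consists of finitely many linear pieces and has at most one defect.
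For each fixed $\lambda$, almost surely $h_\lambda$ has no defect.
\end{lemma}

\begin{lemma}\label{lem:path}
\begin{enumerate}
\item[(a)] Almost surely, the points that are vertices at some level can be listed as $\tau_1,\tau_2,\ldots$, with signs $\varsigma_1,\varsigma_2,\ldots$, so that $\tau_r$ is a vertex exactly for $\lambda<\Lambda_r$, where $\Lambda_1>\Lambda_2>\cdots\to0$.
\item[(b)] Almost surely, there are $\Gamma_r\in[0,\Lambda_r)$ such that $\tau_r$ is a turning point exactly for $\lambda<\Gamma_r$.
For $\lambda>0$, we have $\Gamma_r=\lambda$ if and only if $\tau_r$ is an end of a flat piece of $h_\lambda$. The two ends of a flat piece have different signs.
A positive $\Gamma_r$ equals no $\Lambda_{r'}$ and at most one other $\Gamma_{r'}$.
\item[(c)] $\Pr(\varsigma_2=-\varsigma_1)>0$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:brown} for both proofs.

Let $\beta_1,\beta_2,\ldots$ be i.i.d.\ Bernoulli($\rho$) variables independent of $W$.
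The \emph{limit path} consists of
\begin{itemize}
\item the \emph{primary entries} $(\Lambda_r,\tau_r,\varsigma_r)$, for all $r\ge1$, and
\item the \emph{echoes} $(\Gamma_r,\tau_r,\varsigma_r)$, for all $r$ with $\beta_r=1$ and $\Gamma_r>0$.
\end{itemize}
We list them as $(\lambda_k^*,x_k^*,s_k^*)$ in decreasing order of level, taking equal levels from left to right.
The $r$th primary entry has the weight $\Omega_r$ given by \eqref{omega} with $n=1$ and locations $\tau_1,\ldots,\tau_r$. An echo has weight $0$.
Let $T_k^*$ be given by \eqref{pivot} with these levels and weights, $\sigma=1$ and $\Delta=0$.

\subsection{The limit of the fused lasso path}

Fix a closed interval $I\subset(0,1)$ of positive length and a sign $s$.
There is a \emph{tie at slope $\theta$} if $s\{W_n(t)-\theta t\}$ has more than one minimizer among the grid points $j/n\in I$.
Its \emph{width} is the number of grid steps from the first minimizer to the last.
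Let $\beta_n(I,s)$ be the indicator of a tie at slope $0$.

\begin{lemma}\label{lem:ties}
Fix $A<\infty$, and call a tie \emph{short} if $|\theta|\le A$ and its width is at most $\epsilon n$.
\begin{enumerate}
\item[(a)] $\lim_{\epsilon\to0}\limsup_n\Pr(\text{there is a short tie with }\theta\ne0)=0$.
\item[(b)] $\lim_{\epsilon\to0}\limsup_n\Pr(\text{the widths of the short ties add up to more than }b_n)=0$.
\item[(c)] For fixed disjoint intervals $I_1,\ldots,I_R$ and signs $s^1,\ldots,s^R$, the vector $(W_n,(\beta_n(I_r,s^r))_{r\le R})$ converges in law to $(W,(\beta_r)_{r\le R})$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:ties} for the proof.

\begin{theorem}[The limit is the Brownian path with echoes]\label{thm:limit}
Under \eqref{model}, for every fixed $K$,
\[
\Bigl(\frac{\lambda_k}{\sigma\sqrt n},\ \frac{j_k}n,\ s_k,\ T_k\Bigr)_{k\le K}
\ \xrightarrow{\ d\ }\ (\lambda_k^*,x_k^*,s_k^*,T_k^*)_{k\le K}.
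\]
Jointly with these, the indicators of $\{\lambda_k=\lambda_{k+1}\}$ and $\{|j_k-j_{k'}|\le b_n\}$ converge to those of $\{\lambda_k^*=\lambda_{k+1}^*\}$ and $\{x_k^*=x_{k'}^*\}$.
\end{theorem}

\begin{proof}
By the theorems of Donsker and Skorokhod, we may assume that $\|W_n-W\|_\infty\to0$ almost surely.
Fix $\lambda_\circ>0$. Call a level \emph{regular} if it is $\lambda_\circ$ or a larger rational number.
By Lemma~\ref{lem:generic}, almost surely there is no defect at any regular level.
Let $\tau_1,\ldots,\tau_R$ be the vertices of $h_{\lambda_\circ}$; these are all of its contacts.
Choose, as a function of $W$, disjoint closed intervals $I_r\subset(0,1)$ with rational ends and with $\tau_r$ in the interior of $I_r$.

\emph{Step 1: clusters.}
By Lemma~\ref{lem:string}(a), there are random $\delta_n\to0$ such that, for large $n$, every contact of $h_{n,\lambda_\circ}$ lies within $\delta_n$ of some $\tau_r$ and has sign $\varsigma_r$.
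By Lemma~\ref{lem:string}(b), the same holds for all $\lambda\ge\lambda_\circ$.
Hence $\varsigma_rh_{n,\lambda}$ is convex on $I_r$, and $h_{n,\lambda}$ is linear between these $\delta_n$-neighborhoods.
Let $\theta^-_{n,r}(\lambda)$ and $\theta^+_{n,r}(\lambda)$ be its slopes at the left and right ends of $I_r$.
By Lemma~\ref{lem:string}(a), they converge to the one-sided slopes of $h_\lambda$ at $\tau_r$, uniformly in $\lambda\ge\lambda_\circ$.

Call the set of vertices of $h_{n,\lambda}$ in $I_r$ the $r$th \emph{cluster}. Let $\lambda$ be regular and $n$ large.
If $\lambda<\Lambda_r$, then $\theta^-_{n,r}(\lambda)\ne\theta^+_{n,r}(\lambda)$ and the cluster is nonempty.
Otherwise $h_\lambda$ has no contact in $I_r$, and the cluster is empty.
So the first member of the cluster enters at a level converging to $\Lambda_r$.

Let $x<x'$ be consecutive members of a cluster at level $\lambda_\circ$, and let $\theta$ be the slope between them.
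By Lemma~\ref{lem:string}(c), they are the first and last minimizers in a tie at slope $\theta$ for $(I_r,\varsigma_r)$.
The width of this tie is at most $2\delta_nn$, and $\theta$ lies between $\theta^-_{n,r}(\lambda_\circ)$ and $\theta^+_{n,r}(\lambda_\circ)$.
Different pairs in a cluster have different slopes.
With probability as close to one as we wish, the pairs $(I_r,\varsigma_r)$ belong to a fixed finite collection and these slopes are bounded by a fixed $A$.
Lemma~\ref{lem:ties}(b) therefore shows that, with probability tending to one, every cluster spans at most $b_n$ grid steps.

\emph{Step 2: second members.}
In the same way, Lemma~\ref{lem:ties}(a) shows that, with probability tending to one, all these slopes $\theta$ are zero.
We work on this event, so that every cluster has at most two members.
We claim that the $r$th cluster has two members at a level $\lambda\ge\lambda_\circ$ if and only if
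\begin{equation}\label{two}
\beta_n(I_r,\varsigma_r)=1\qquad\text{and}\qquad\theta^-_{n,r}(\lambda)\,\theta^+_{n,r}(\lambda)<0.
\end{equation}
Suppose it has two. They have the same sign, so by \eqref{slope} the slope between them is the same as at level $\lambda_\circ$, namely zero.
This gives a tie at slope zero. Since both members are vertices, zero lies strictly between $\theta^-_{n,r}(\lambda)$ and $\theta^+_{n,r}(\lambda)$.
Conversely, suppose \eqref{two} holds. The cluster is then nonempty.
If it had one member, that member would be the only minimizer of $\varsigma_rh_{n,\lambda}$ on $I_r$, and Lemma~\ref{lem:string}(c) would give $\beta_n(I_r,\varsigma_r)=0$.
This proves the claim.

At a regular level the limiting slopes are nonzero. So, for large $n$, the inequality in \eqref{two} holds there if and only if $\lambda<\Gamma_r$.
Thus a second member enters above $\lambda_\circ$ if and only if $\beta_n(I_r,\varsigma_r)=1$ and $\Gamma_r>\lambda_\circ$, and its level is then $\Gamma_r+o(1)$.

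\emph{Step 3: simultaneous entries.}
Suppose $\Gamma_r=\Gamma_{r'}>\lambda_\circ$ with $\tau_r<\tau_{r'}$. By Lemma~\ref{lem:path}(b) and symmetry, we may take $\varsigma_r=1$ and $\varsigma_{r'}=-1$.
For large $n$ and all $\lambda$ in a small fixed neighborhood of $\Gamma_r$, the clusters between $I_r$ and $I_{r'}$ are empty, so $\theta^+_{n,r}(\lambda)=\theta^-_{n,r'}(\lambda)$.
The outer slopes $\theta^-_{n,r}(\lambda)$ and $\theta^+_{n,r'}(\lambda)$ are negative there.
For both $r$ and $r'$, the inequality in \eqref{two} then says that the common inner slope is positive.
So if both clusters acquire second members, they do so at exactly the same level.
By Lemma~\ref{lem:path}, all other limiting levels are distinct.

\emph{Step 4: conclusion.}
Consider the limit path built from $W$ and the marks $\beta_n(I_r,\varsigma_r)$.
We have shown that, above $\lambda_\circ$, the rescaled entries differ from it by $o_P(1)$ and have the same pattern of equal levels.
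For the first member of the $r$th cluster, \eqref{omega} gives $\sqrt n\,\omega_k\to\Omega_r$.
A second member has one neighbor of the same sign at distance $o(n)$, while its other neighbor is at a distance of order $n$. In that case \eqref{omega} gives $\sqrt n\,\omega_k\to0$.
Formula \eqref{pivot} is continuous at the limit, because $\Omega_1>0$ and no three levels coincide.

It remains to identify the marks.
Since $W_n\to W$ almost surely, Lemma~\ref{lem:ties}(c) holds with $W$ in place of $W_n$.
The law of $W$ is fixed, and indicators can be approximated in $L^1$ by bounded continuous functions. Hence, for fixed intervals and signs, every Borel set $\mathcal B$ and every binary vector $v$,
\[
\Pr\bigl(W\in\mathcal B,\ (\beta_n(I_r,s^r))_r=v\bigr)\to\Pr(W\in\mathcal B)\Pr\bigl((\beta_r)_r=v\bigr).
\]
Our random intervals and signs are functions of $W$ with countably many values, so the same holds for them.
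Letting $\lambda_\circ\to0$ completes the proof.
\end{proof}

\subsection{When the test is asymptotically exact}

\begin{theorem}[Exact at every step or at none]\label{thm:main}
Assume \eqref{model}. If $\rho=0$, the spacing test is asymptotically exact at every step.
If $\rho>0$, it is asymptotically exact at no step, and the following hold for $0<\alpha<1$.
\begin{enumerate}
\item[(a)] $\Pr(T_1\le\alpha)\to\alpha-\rho H(\alpha)$, where $H(\alpha)>0$ does not depend on $F$ and $H(\alpha)/\alpha\to1$ as $\alpha\to0$.
\item[(b)] $\lim_n\Pr(|j_2-j_1|\le b_n)>0$ and $\lim_n\Pr\bigl(T_2\le\alpha\bigm||j_2-j_1|\le b_n\bigr)>\alpha$.
\item[(c)] $\lim_n\Pr(T_k=1,\ T_{k+1}=0)>0$ for every $k\ge3$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\rho=0$, the limit in Theorem~\ref{thm:limit} is the same as for Gaussian data, and Proposition~\ref{prop:gauss} passes to that limit.
This proves the first assertion. It also shows that
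\[
U=\bar\Phi(\Omega_1\Lambda_1)/\bar\Phi(\Omega_1\Lambda_2)
\]
is uniform and independent of $(\tau_1,\varsigma_1,\Lambda_2)$.

Now let $\rho>0$. Write $W(t)=B(t)+Zt$, where $B$ is a Brownian bridge and $Z$ is an independent standard normal variable.
Adding $Zt$ to a function adds $Z$ to every slope of its taut strings. Hence the primary entries depend only on $B$.
For $\Lambda_2\le\lambda\le\Lambda_1$, the slopes of $h_\lambda$ to the left and right of $\tau_1$ are
\[
Z-\varsigma_1\frac{\Lambda_1-\lambda}{\tau_1}\qquad\text{and}\qquad Z+\varsigma_1\frac{\Lambda_1-\lambda}{1-\tau_1}.
\]
Their product is negative if and only if $\lambda<\Lambda_1-G$, where
\[
G=\tau_1\max\{\varsigma_1Z,0\}+(1-\tau_1)\max\{-\varsigma_1Z,0\}.
\]
Given $B$, the density of $G$ is $\phi(g/\tau_1)/\tau_1+\phi(g/(1-\tau_1))/(1-\tau_1)$. It is positive and strictly decreasing on $(0,\infty)$.

To prove (a), put $V=\bar\Phi(\Omega_1\Lambda_1)/\bar\Phi(\Omega_1(\Lambda_1-G))$.
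Then $T_1^*=U$ if $\beta_1=0$, and $T_1^*=\max\{U,V\}$ if $\beta_1=1$.
Neither $U$ nor $V$ has an atom, so the stated limit holds with $H(\alpha)=\Pr(U\le\alpha<V)$.
This is positive because $V\to1$ as $G\to0$.
Next, $U$ is independent of $(\tau_1,\varsigma_1,\Lambda_2,Z)$. With these four variables fixed, $U\to0$ forces $\Lambda_1\to\infty$, and then
\[
\frac VU=\frac{\bar\Phi(\Omega_1\Lambda_2)}{\bar\Phi(\Omega_1(\Lambda_1-G))}\to\infty.
\]
By dominated convergence, $H(\alpha)/\alpha=\int_0^1\Pr(V>\alpha\mid U=\alpha u)\,du\to1$.

To prove (b), note that $x_2^*=x_1^*$ if and only if $\beta_1=1$ and $G<\Lambda_1-\Lambda_2$. This event has positive probability.
On it the first three levels are $\Lambda_1$, $\Lambda_1-G$ and $\Lambda_2$, and the second weight is zero. Hence
\[
T_2^*=\frac{G}{\Lambda_1-\Lambda_2}.
\]
Given $B$ and this event, $T_2^*$ has a strictly decreasing density on $(0,1)$. Its distribution function therefore exceeds $\alpha$ at $\alpha$.

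To prove (c), suppose $\varsigma_2=-\varsigma_1$, which has positive probability by Lemma~\ref{lem:path}(c).
For $\Lambda_k<\lambda<\Lambda_{k-1}$, the string has $k-1$ vertices, and some two adjacent ones have opposite signs. Take the leftmost such pair.
By \eqref{slope}, the slope between them is $Z$ plus a nonconstant affine function of $\lambda$ determined by $B$.
With positive probability it vanishes at a level in $(\Lambda_k,\Lambda_{k-1})$.
Independently, with probability $\rho^2(1-\rho)^{k-3}>0$, these two vertices have mark $1$ and the other $k-3$ have mark $0$.
Their echoes are then the entries $k$ and $k+1$, so $\lambda_k^*=\lambda_{k+1}^*$.
Theorem~\ref{thm:limit} and \eqref{pivot} give (c).
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{model} with integer-valued data. For each $k$, the spacing test is asymptotically exact at step $k$ if and only if $m$ is irrational.
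For data with a continuous law, it is asymptotically exact at every step.
\end{corollary}

\begin{proof}
If the law is continuous, or if the data are integers and $m$ is irrational, every term in \eqref{rho} vanishes.
If the data are integers and $m$ is rational, choose atoms $a<m<a'$ of $F$. Then $m$ is a convex combination of $a$ and $a'$ with rational coefficients, so some term in \eqref{rho} is positive.
\end{proof}

The failures in (a) and (b) do not come from equal knots, since the first three limiting levels are distinct.
The effect also extends to means near a rational number.
If $p\in(0,1)$ is rational and $p_n=p+O(n^{-1/2})$, samples from Bernoulli($p_n$) and Bernoulli($p$) are mutually contiguous.
Part (c) then gives $\liminf_n\Pr(T_4=0)>0$ under $p_n$, even if every $p_n$ is irrational.

We next count the zero $p$-values.
Let $R(\lambda)=\#\{r:\Lambda_r>\lambda\}$ and $M(\lambda)=\#\{r:\Gamma_r>\lambda\}$. Let $Q(\lambda)$ be the number of pairs $r<r'$ with $\Gamma_r=\Gamma_{r'}>\lambda$.

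\begin{lemma}\label{lem:count}
As $\lambda\to0$, $\lambda^2\bigl(R(\lambda),M(\lambda),Q(\lambda)\bigr)\to(\pi^2/12,\,1/4,\,1/8)$ in probability.
\end{lemma}
See Appendix~\ref{app:count} for the proof.

\begin{theorem}[The fraction of zero $p$-values]\label{thm:zero}
Under \eqref{model},
\[
\lim_{K\to\infty}\lim_{n\to\infty}\frac1K\sum_{k=1}^K\Pr(T_k=0)=\frac{3\rho^2}{2\pi^2+6\rho}.
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:limit}, $\Pr(T_k=0)\to\Pr(T_k^*=0)$.
The pairs counted by $Q(\lambda)$ are disjoint. Each pair whose two marks equal $1$ produces one zero $p$-value, and there are no other zeros.
By Lemma~\ref{lem:count} and the law of large numbers for the marks, the limit path has $\lambda^{-2}(\pi^2/12+\rho/4+o_P(1))$ entries above $\lambda$, of which $\lambda^{-2}(\rho^2/8+o_P(1))$ have $p$-value zero.
Both counts are monotone in $\lambda$. Hence the fraction of zeros among $T_1^*,\ldots,T_K^*$ tends in probability to $(\rho^2/8)/(\pi^2/12+\rho/4)$.
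Bounded convergence gives the claim.
\end{proof}

\subsection{Pruned spacing test}

Echoes can be recognized without knowing $m$ or $F$.
Delete every entry whose location is within $b_n$ of the location of an earlier entry; for example, take $b_n=\sqrt n$.
Let $\bar\omega_k$, $\bar\Delta_k$ and $\bar T_k(\Delta)$ be given by \eqref{omega} and \eqref{pivot} for the list that remains.
We now allow a signal, and we allow the law of the errors to change with $n$.

\begin{assumption}[Local signals]\label{ass:local}
There is a step function $f$ on $[0,1]$, with finitely many pieces, such that
\[
y_i=m_n+\sigma_n\{n^{-1/2}f(i/n)+\epsilon_{n,i}\}.
\]
For each $n$, the errors are independent, centered, and identically distributed within each piece.
Moreover, $\max_i|\E\epsilon_{n,i}^2-1|\to0$ and the family $\{\epsilon_{n,i}^2\}$ is uniformly integrable.
\end{assumption}

\begin{theorem}[Pruning restores exactness]\label{thm:prune}
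Under Assumption~\ref{ass:local}, for every fixed $k$, the pivot $\bar T_k(\bar\Delta_k)$ is asymptotically uniform and asymptotically independent of the rescaled locations and signs of the first $k$ retained entries.
This remains true if $\sigma_n$ is replaced by the sample standard deviation.
\end{theorem}

\begin{proof}
Define $W_n$ with $m_n$ and $\sigma_n$. By the Lindeberg form of Donsker's theorem, it converges in law to $W^f(t)=W(t)+\int_0^tf$.
By the Cameron--Martin theorem, Lemmas~\ref{lem:generic} and~\ref{lem:path} hold for $W^f$.
By the law of the iterated logarithm, a fixed point is almost surely not a local extremum of $W^f(t)-\theta t$ for any $\theta$.
So no end of a piece of $f$ is a vertex, and each $I_r$ can be chosen inside one piece.

Step~1 of the proof of Theorem~\ref{thm:limit} uses only part (b) of Lemma~\ref{lem:ties}.
The proof of that part uses only \eqref{spitzer} and \eqref{KR} for the i.i.d.\ increments in the interval.
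The constant in \eqref{KR} can be taken independent of $n$, for large $n$. Otherwise, uniform integrability would produce a limit law of variance one carried by an interval of length one, which is impossible.
So Step~1 applies.

With probability tending to one, the clusters span at most $b_n$ steps and are more than $b_n$ steps apart. Pruning then keeps exactly the first member of each cluster.
Hence the retained entries converge to the primary entries of $W^f$, and $\sqrt n\,\bar\omega_k$, $\bar\Delta_k/\sigma_n$ and the pivot converge to functions of those entries.
This limit depends only on $f$.

We may therefore identify it using Gaussian errors.
For these, the probability that one of the first $k+1$ entries is deleted tends to zero. This follows from Theorem~\ref{thm:limit} when $f=0$, and by contiguity for other $f$.
Proposition~\ref{prop:gauss} now gives the claim.
Finally, the sample variance divided by $\sigma_n^2$ tends to one in probability, so substituting it does not change the limit.
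\end{proof}

Taking $f=0$ and arguing along sequences of laws, we obtain
\[
\sup_{F\in\mathcal F}\ \sup_{0\le\alpha\le1}\bigl|{\Pr}_F(\bar T_k(0)\le\alpha)-\alpha\bigr|\to0
\]
for every class $\mathcal F$ on which $(y_1-m)^2/\sigma^2$ is uniformly integrable.
An example is the class of Bernoulli laws with $p$ in a compact subset of $(0,1)$.

\section{Numerical illustration}\label{sec:examples}

\subsection{Values for common laws}

Suppose $y_1-m$ takes its values in $\{-c,0,c,2c,\ldots\}$ for some $c>0$.
The centered walk eventually enters $(-\infty,0]$, and it does so at $0$ unless its first step is $-c$.
Hence $\rho=1-\Pr(y_1-m=-c)$.
For an integer $q\ge2$, this gives $\rho=1/q$ for Bernoulli($1/q$) data. It also gives $\rho=1-e^{-1}$ for Poisson($1$) data.
Table~\ref{tab} evaluates the formulas of Theorems~\ref{thm:main}(a) and~\ref{thm:zero}; its entries are not simulation results.
The last column is a lower bound on the long-run average rejection rate at every nominal level.

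\begin{table}[h]
\centering
\caption{Limiting behavior of the unpruned test under the global null hypothesis.}\label{tab}
\begin{tabular}{lccc}
\toprule
Law & $\rho$ & Size of $T_1$ over $\alpha$, as $\alpha\to0$ & Fraction of zero $p$-values\\
\midrule
Continuous & $0$ & $1$ & $0$\\
Bernoulli($1/\sqrt2$) & $0$ & $1$ & $0$\\
Bernoulli($1/3$) & $1/3$ & $0.667$ & $0.0153$\\
Bernoulli($1/2$) & $1/2$ & $0.500$ & $0.0330$\\
Poisson($1$) & $1-e^{-1}$ & $0.368$ & $0.0509$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A worked example with two echoes}

Consider the coin tosses $y=(0,0,1,0,1,1,1,0,1,0,0,0)^\top$, with $m=1/2$.
The first two signed entries are $(9,-1)$ and $(2,+1)$, at the knots $5/4$ and $10/11$.
The centered walk has equal local minima at $2$ and $4$, and equal local maxima at $7$ and $9$.
After step~2, the fitted level on the indices $3{:}9$ is $(5-2\lambda)/7$, which reaches $m$ at $\lambda=3/4$.
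At that moment the echoes $(4,+1)$ and $(7,-1)$ enter together, splitting off the blocks $(1,0)$ and $(0,1)$.
The next knot is $1/4$, so $T_3=1$ and $T_4=0$.
The fourth test thus rejects at every level when it compares $(1,1,1)$ with $(0,1)$.
Pruning with $b_n=2$ removes both echoes.

\section{Concluding remarks}

The neighboring knots are exact truncation limits for Gaussian data, but they also make the spacing test sensitive to segments of a few observations.
Under the global null hypothesis, this sensitivity is measured completely by the tie probability $\rho$.
It vanishes for continuous data and for integer data with an irrational mean. In all other cases of finite variance, pruning removes it.

Our results keep $k$ fixed as $n\to\infty$, and they give no rate of convergence or optimal choice of $b_n$.
When $\rho>0$, we have shown that the marginal limit law of $T_k$ is not uniform for $k\ne2$. For $k=2$ we have shown only the failure conditional on the selected entries.
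Theorem~\ref{thm:prune} covers signals of size $n^{-1/2}$, and we make no claim for jumps of fixed size.

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lem:string}}\label{app:string}

(a) Write $h,\tilde h$ for the two strings and $\delta$ for the right-hand side.
On a component of $\{h-\tilde h>\delta\}$, we have $h>w-\lambda$ and $\tilde h<\tilde w+\tilde\lambda$.
By \eqref{taut}, $h-\tilde h$ is convex there. It equals $\delta$ at both ends of the component, which is a contradiction.
The other inequality is symmetric.

(b) Let $x$ be a contact of sign $1$ at level $\lambda$, and let $\tilde\lambda<\lambda$. By (a),
\[
w\ \ge\ h_{w,\tilde\lambda}-\tilde\lambda\ \ge\ h_{w,\lambda}-\lambda,
\]
with equality at $x$. Both strings are convex near $x$, and a local supporting line of $h_{w,\lambda}-\lambda$ at $x$ also supports $h_{w,\tilde\lambda}-\tilde\lambda$. The sign $-1$ is symmetric.

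(c) We have $s\{w(t)-\theta t\}\ge s\{h(t)-\theta t\}-\lambda$, with equality at $x$, and the right-hand side is minimal at $x$. \qed

\section{Proofs of Lemmas~\ref{lem:generic} and~\ref{lem:path}}\label{app:brown}

We use the following fact \citep{Groeneboom,PitmanRoss}.
Almost surely, the convex minorant and the concave majorant of $W$ on a given compact interval are piecewise linear, and their vertices accumulate only at the ends of the interval.

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $x$ be a contact of $h_\lambda$, say of sign $1$. Choose a rational interval around $x$ on which $h_\lambda>W-\lambda$, and let $\underline W$ be the convex minorant of $W$ on it.
Then $h_\lambda$ is convex there and $h_\lambda-\lambda\le\underline W\le W$.
Consider a linear piece of $\underline W$. If its interior contains no contact, $h_\lambda$ is linear on it.
Otherwise the convex function $h_\lambda-\lambda-\underline W$ attains its maximum $0$ at an interior point, and again $h_\lambda$ is linear on it.
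So $h_\lambda$ has finitely many pieces near $x$. The contacts form a compact subset of $(0,1)$, so it has finitely many pieces in all.

Let $0=x_0<\cdots<x_d=1$ list the ends, all vertices, and up to two other contacts. Let $\gamma_i$ be the sign of $x_i$, and let $\theta_i$ be the slope on $(x_{i-1},x_i)$.
For $0<i<d$, choose disjoint closed rational intervals $J_i\subset(0,1)$ around $x_i$ on which $\gamma_ih_\lambda$ is convex. Let $a_i$ be the left end of $J_i$, and put
\[
\psi_i(\theta)=\gamma_i\min_{t\in J_i}\gamma_i\{W(t)-W(a_i)-\theta t\}.
\]
Set $a_0=0$, $\psi_0=0$, $a_d=1$ and $\psi_d(\theta)=-\theta$.
By Lemma~\ref{lem:string}(c), $h_\lambda(x_i)-\theta x_i=W(a_i)+\psi_i(\theta)+\gamma_i\lambda$ when $\theta$ is a slope adjacent to $x_i$. Therefore
\begin{equation}\label{system}
W(a_i)-W(a_{i-1})=\psi_{i-1}(\theta_i)-\psi_i(\theta_i)+(\gamma_{i-1}-\gamma_i)\lambda,\qquad i=1,\ldots,d.
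\end{equation}

Now fix $d$, the intervals and the signs, and condition on the increments of $W$ inside the intervals.
The left-hand side of \eqref{system} is a nondegenerate Gaussian vector in $\mathbb R^d$.
The right-hand side is a fixed Lipschitz function of $(\lambda,\theta_1,\ldots,\theta_d)\in\mathbb R^{d+1}$.
A contact that is not a vertex imposes a constraint $\theta_i=\theta_{i+1}$, and a flat piece imposes a constraint $\theta_i=0$.
Two defects, or one defect and a prescribed value of $\lambda$, confine the argument to an affine subspace of dimension $d-1$.
The image of such a subspace is a Lebesgue null set in $\mathbb R^d$, so the event has probability zero.
There are countably many choices of $d$, intervals, signs and constraints, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
The vertex sets are finite, and they grow as $\lambda$ decreases by Lemma~\ref{lem:string}(b).
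Above any positive level, all strings are thus linear between the points of one finite set. By Lemma~\ref{lem:string}(a), the one-sided slopes at any point are continuous in $\lambda$.
The levels at which a point is a vertex therefore form an interval $(0,\Lambda)$, and those at which it is a turning point form an interval $(0,\Gamma)$.

(a) For large $\lambda$ the string is linear, so $\Lambda<\infty$. At level $\Lambda$ the point is a contact but not a vertex.
By Lemma~\ref{lem:generic}, different points have different values of $\Lambda$.
There are infinitely many of them, because $h_\lambda\to W$ and $W$ is not piecewise linear.

(b) If $\Gamma_r>0$, one of the slopes at $\tau_r$ vanishes at level $\Gamma_r$, so there is a flat piece.
There is no second defect. Hence $\Gamma_r$ equals no $\Lambda_{r'}$, and $\tau_r$ is a vertex at an end of this flat piece.

Conversely, let $[t,u]$ be a flat piece of $h_\lambda$. Then $\lambda$ equals no $\Lambda_{r'}$, so the vertex set is constant near $\lambda$.
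By \eqref{slope}, the slope on $[t,u]$ at a nearby level $\tilde\lambda$ is $(\tilde\lambda-\lambda)(\gamma_u-\gamma_t)/(u-t)$.
There is no flat piece at a rational level, so $\gamma_t\ne\gamma_u$.
Suppose $t>0$. For $\tilde\lambda$ slightly below $\lambda$, the slope to the right of $t$ has sign $\gamma_t$, while the slope to its left has sign $-\gamma_t$.
So $t$ is a turning point just below $\lambda$ and not at $\lambda$. The same holds for $u$ if $u<1$.
The last assertion follows because a string has at most one flat piece.

(c) Condition on the increments of $W$ inside $J_1=[1/5,2/5]$ and $J_2=[3/5,4/5]$. With positive probability, both oscillations are less than $1/2$.
Let $x_1$ minimize $W$ on $J_1$, and let $x_2$ maximize $W$ on $J_2$. These points are unique and interior.
By the fact quoted above, there is $c\in(0,1)$ with $|W(t)-W(x_i)|\ge c|t-x_i|$ on $J_i$.
Let $h$ be the polygon through
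\[
(0,0),\quad(x_1,W(x_1)+1),\quad(x_2,W(x_2)-1),\quad(1,W(1)).
\]
If its three slopes lie in $(-c,0)$, $(0,c)$ and $(-c,0)$, then $|h-W|<1$ on $J_i\setminus\{x_i\}$.
Require this of the slopes, and require $|h-W|<1$ on the three remaining closed intervals.
This is an open condition on the three remaining pieces of $W$. It holds when those pieces are linear with suitable increments, so it has positive probability.
Under it, \eqref{taut} shows that $h$ is the taut string at level $1$. This string has exactly two vertices, and their signs are opposite.
\end{proof}

\section{Proof of Lemma~\ref{lem:ties}}\label{app:ties}

We may take $m=0$ and $\sigma=1$. Changing the sign of the data does not change \eqref{rho}, so it suffices to treat $s=1$.
Let $\xi=(\xi_1,\ldots,\xi_N)$ be the increments between the grid points of $I$.
A tie at slope $\theta$ is a repeated minimum of the walk $j\mapsto\sum_{i\le j}(\xi_i-a)$, $0\le j\le N$, where $a=\theta/\sqrt n$. We call this the walk tilted by $a$.
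The \emph{first gap} of the tie is the distance between its first two minimizers.

Call a block $e=(e_1,\ldots,e_\ell)$ with average $\bar e$ \emph{primitive} if $e_1+\cdots+e_i>i\bar e$ for $0<i<\ell$.
At most one cyclic shift of a block is primitive, because it must start at the unique minimum of the centered partial sums.
Hence, for an i.i.d.\ block,
\begin{equation}\label{cycle}
\Pr(e\text{ is primitive},\ \bar e\in\mathcal B)\le\ell^{-1}\Pr(S_\ell/\ell\in\mathcal B).
\end{equation}

For a sequence $\xi'$ of length $N-\ell$, let $\xi'\oplus e$ be obtained by inserting $e$ at the first minimizer of the walk of $\xi'$ tilted by $\bar e$.
Fix $i$, let $e=(\xi_{i+1},\ldots,\xi_{i+\ell})$, and let $\xi'$ be the rest of $\xi$.
Then $i$ and $i+\ell$ are the first two minimizers of a tie if and only if $e$ is primitive and $i$ is the first minimizer of the walk of $\xi'$ tilted by $\bar e$.
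The law of $(e,\xi')$ does not depend on $i$, and exactly one $i$ is the first minimizer.
Summing over $i$ gives, for bounded measurable $g$,
\begin{equation}\label{surgery}
\E\sum_{a:\ \text{tie with first gap }\ell}g(a,\xi)=\E\bigl[g(\bar e,\xi'\oplus e);\ e\text{ is primitive}\bigr],
\end{equation}
where $e$ and $\xi'$ are independent i.i.d.\ samples.

(a) By \eqref{cycle} and \eqref{surgery}, the expected number of ties with first gap $\ell$ and $0<|\theta|\le A$ is at most $\ell^{-1}\Pr(0<|S_\ell|\le A\ell/\sqrt n)$.
For fixed $\ell$ this tends to zero. By \eqref{KR}, it is at most
\[
c_{n,\ell}=C\bigl(\ell^{-3/2}+A(n\ell)^{-1/2}\bigr).
\]
Since $\sum\ell^{-3/2}<\infty$, the sum over $\ell\le\epsilon n$ has upper limit at most $2CA\sqrt\epsilon$.

(b) Let $D_N(a)$ be the distance between the first and last minimizers of the walk tilted by $a$.
Inserting a primitive block of length $\ell$ and average $a$ adds $\ell$ to this distance. So \eqref{surgery} gives
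\[
\Pr(D_N(a)=d)=\sum_{\ell=1}^dq_\ell(a)\Pr(D_{N-\ell}(a)=d-\ell),\qquad1\le d\le N.
\]
By induction on $d$, $\Pr(D_N(a)=d)$ is at most the coefficient of $x^d$ in \eqref{spitzer}.
By \eqref{KR}, this is at most the coefficient $v_d$ of $x^d$ in $\exp(C\sum_\ell\ell^{-3/2}x^\ell)$.
The numbers $v_d$ do not depend on $a$ or $N$, and $\sum_dv_d<\infty$.

The bound $c_{n,\ell}$ remains valid when the slope $\theta=0$ is included. Conditioning on $e$ in \eqref{surgery}, we get
\[
\E\sum_{\text{short ties}}\min\Bigl\{\frac{\text{width}}{b_n},1\Bigr\}
\le\sum_{\ell\le\epsilon n}\sum_{d\ge0}c_{n,\ell}\,v_d\min\Bigl\{\frac{\ell+d}{b_n},1\Bigr\}.
\]
The terms containing $\ell^{-3/2}$ contribute $o(1)$ by dominated convergence. The others contribute at most $2CA\sqrt\epsilon\sum_dv_d$.
If the widths add up to more than $b_n$, the sum on the left is at least one. Markov's inequality proves (b).

(c) Let $g$ be a bounded Lipschitz function of the rescaled increment path on $I$. By \eqref{surgery},
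\[
\E[g(\xi);\ \beta_n(I,1)=1]=\sum_{\ell\le N}\E\bigl[g(\xi'\oplus e);\ e\text{ is primitive},\ \bar e=0\bigr].
\]
For fixed $\ell$, inserting $e$ changes the rescaled path by at most $n^{-1/2}(\sum_i|e_i|+\ell\max_i|\xi_i'|)$, which tends to zero in probability.
Since $\xi'$ is independent of $e$, the $\ell$th term tends to $q_\ell(0)\,\E g(W)$.
It is bounded in modulus by $q_\ell(0)\|g\|_\infty$, so the sum tends to $\rho\,\E g(W)$.
Thus the increment path on $I$ and $\beta_n(I,1)$ converge jointly to a Brownian path and an independent Bernoulli($\rho$) variable.
The increments on the different intervals and on the gaps between them are independent, which proves (c). \qed

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

\emph{Vertices.}
Let $\mathcal E(\lambda)=\int_0^1h_\lambda'(t)^2dt$, and let $\mathcal V(\lambda)$ be the total variation of $h_\lambda'$.
\citet[Theorem~1.1]{LS} proved that $\lambda\,\mathcal E(\lambda)^{1/2}$ converges to a constant in every $L^q$ as $\lambda\to0$, and \citet{LP} showed that the constant is $\pi/\sqrt{24}$.
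By \eqref{slope} and summation by parts, $\mathcal E'=-2\mathcal V$ between knots.
By Lemma~\ref{lem:string}(b), $\mathcal V$ is nonincreasing. Hence, for $c>1$,
\begin{equation}\label{convex}
\frac{\mathcal E(\lambda)-\mathcal E(c\lambda)}{2(c-1)}\ \le\ \lambda\mathcal V(\lambda)\ \le\ \frac{\mathcal E(\lambda/c)-\mathcal E(\lambda)}{2(1-1/c)}.
\end{equation}
Letting $\lambda\to0$ and then $c\to1$, we see that $\lambda^2\mathcal E(\lambda)$ and $\lambda^3\mathcal V(\lambda)$ both tend to $\pi^2/24$ in probability.

Fix $\lambda$ and take the Gaussian sample $y_i=\sqrt n\{W(i/n)-W((i-1)/n)\}$.
Let $\mathcal E_n$, $\mathcal V_n$ and $R_n$ be the energy, the slope variation and the number of vertices of $h_{n,\lambda}$.
The map $g(y)=\hat\mu(\sqrt n\lambda)$ is Lipschitz, and its Jacobian is almost everywhere an orthogonal projection of rank $R_n+1$ \citep{TT}.
We have $\|g\|_2^2=\mathcal E_n$, and the optimality conditions give $y^\top g=\mathcal E_n+\lambda\mathcal V_n$.
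For Lipschitz $g$, the first- and second-order Stein identities \citep{BellecZhang} are
\[
\E\,y^\top g=\E\operatorname{div}g,\qquad
\E(y^\top g-\operatorname{div}g)^2=\E\|g\|_2^2+\E\operatorname{tr}\{(\nabla g)^2\}.
\]
They yield
\[
\E(\mathcal E_n+\lambda\mathcal V_n-R_n-1)^2=\E(2\mathcal E_n+\lambda\mathcal V_n)\le3\,\E\,\mathcal E_n(\lambda/2)\le3\,\E\,\mathcal E(\lambda/2).
\]
The first inequality uses \eqref{convex} for $W_n$ with $c=2$. The second holds because the grid interpolation of $h_{\lambda/2}$ is admissible for $W_n$ and has no larger energy.

The proof of Theorem~\ref{thm:limit} applies to this coupling, with $\rho=0$ and $\lambda_\circ=\lambda$. It shows that $(\mathcal E_n,\mathcal V_n,R_n)\to(\mathcal E,\mathcal V,R)$ in probability.
By Fatou's lemma, $\E(\mathcal E+\lambda\mathcal V-R-1)^2=O(\lambda^{-2})$.
Therefore $\lambda^2R(\lambda)\to\pi^2/12$.

\emph{Turning points.}
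For an interval $J$, let $M_J$ be the number of turning points of $h_\lambda$ in $J$.
Let $N_J$ be the largest number of successive nonoverlapping subintervals of $J$ on which the increments of $W$ have modulus at least $2\lambda$ and alternate in sign.
Almost surely $h_\lambda$ has no flat piece.
Between consecutive turning points, $h_\lambda$ is strictly monotone and $W$ moves by more than $2\lambda$ in the same direction.
Conversely, an increment of $W$ of modulus at least $2\lambda$ forces $h_\lambda$ to have a slope of the same sign somewhere in that subinterval.
Hence $|M_J-N_J|\le1$.

Choose the subintervals greedily, starting with an upward move and ending each as early as possible. This produces $N_J$ or $N_J-1$ of them.
Their right ends form a renewal process, as in \citet{NeveuPitman}.
Brownian motion minus its running minimum is a reflected Brownian motion, so each step is distributed as $4\lambda^2$ times the exit time from $[-1,1]$, which has mean one.
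Thus $\lambda^2M_J\to|J|/4$ in probability, and in particular $\lambda^2M(\lambda)\to1/4$.

\emph{Pairs.}
By Lemma~\ref{lem:path}(b), $M-2Q$ counts the $r$ with $\Gamma_r>\lambda$ whose flat piece at level $\Gamma_r$ reaches $0$ or $1$.
If it reaches $0$, then $|W|\le\Gamma_r$ on $[0,\tau_r]$.
For a given $\epsilon>0$, this forces $\tau_r\le\epsilon$ unless $\Gamma_r\ge\max_{[0,\epsilon]}|W|$, and the latter holds for only finitely many $r$.
The end $1$ is treated in the same way. Hence
\[
0\le M-2Q\le M_{[0,\epsilon]}+M_{[1-\epsilon,1]}+O_P(1).
\]
Since $\epsilon$ is arbitrary, $\lambda^2Q(\lambda)\to1/8$ in probability. \qed

\end{document}
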